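# Finite termination and evaluation complexity of first-order methods for polynomial minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quasi-Newton methods terminate on quadratic functions of $n$ variables after $O(n)$ evaluations, and modified quasi-Newton equations use function values to make the curvature along the last step exact for cubics. We determine what any method can achieve on cubics and on polynomials of higher degree $d$, when only evaluations are counted. On every open class of such polynomials with a strong local minimizer and a free constant term, locating the minimizer to sufficiently high accuracy takes exactly as many evaluations as interpolating the polynomial, even for adaptive randomized methods. For cubics with $n\ne4$ this number is $\lceil (n+2)(n+3)/6\rceil$. For fixed $d\ge3$ and large $n$, function values save a fraction $\Theta(1/n)$ of the evaluations. For well-conditioned polynomials of fixed degree, we also prove that the deterministic complexity at every accuracy $\varepsilon\le1/100$ has order $\min\{\log(1/\varepsilon),\,(n/\log n)\log\log(1/\varepsilon),\,n^{d-1}\}$, with or without function values.

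*Keywords:* Quasi-Newton equation; Finite termination; Cubic function; Oracle complexity; Polynomial interpolation

## 1. Introduction

We study methods that use function values and gradients to find a strong local minimizer $x^*$ for the problem

$$\min f(x):\ x\in\mathbb R^n .$$

Write $g=\nabla f$ and $G=\nabla^2f$, so that $g(x^*)=0$ and $G(x^*)$ is positive definite. A quasi-Newton method maintains a Hessian approximation with $B_{k+1}\delta_k=y_k$, where $\delta_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. This equation is exact for quadratics, and with exact line searches the standard updates minimize a strictly convex quadratic in at most $n$ steps.

Much work has gone into replacing the quadratic by a richer model fitted to function values as well (see [3,9,12,16,19]). Zhang and Xu [20] introduced the equations

$$B_{k+1}\delta_k=y_k+\frac{\theta_k}{\delta_k^{\mathrm T}u}u,\qquad \theta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^{\mathrm T}\delta_k, \tag{1}$$

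where $\delta_k^{\mathrm T}u\neq0$. They showed that the curvature $\delta_k^{\mathrm T}B_{k+1}\delta_k$ is then exact when $f$ is cubic. This raises three questions. Is there a cheap cubic counterpart of quadratic termination? Short of termination, can exactness on cubics be turned into substantially faster convergence? How much are the function values worth?

Interpolation of a polynomial of degree $d$ takes order $n^{d-1}$ evaluations, and the exact count is given by the Alexander–Hirschowitz theorem [1,4]. This does not give a lower bound for minimization, since $x^*$ has only $n$ coordinates and evaluations may be chosen adaptively. Related problems can in fact be solved without being identified. Brown's method [7] solves a general linear system from $n(n+3)/2$ component values, although the system has $n^2+n$ coefficients (see also [14]). The method of Jacobson and Oksman [12] minimizes functions that are homogeneous about their minimizer in $n+2$ steps.

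The closest lower bounds that we know are of two kinds. Those obtained from quadratics [5,13] cannot exceed $n+1$ evaluations. The $\log\log(1/\varepsilon)$ bound of [2] uses nonpolynomial functions in high dimension. In the other direction, the methods of Shamanskii [17] and Brent [6] attain order $1+\Theta(\log n/n)$ per gradient, which is regarded as the best to be expected on general smooth problems (see [11]). We know of no earlier lower bound for well-conditioned polynomials of fixed degree that grows faster than $n$.

Our purpose is to answer the three questions for all methods at once. We prove that at sufficiently high accuracy, minimization takes *exactly* as many evaluations as interpolation (Theorem 4.3). Thus cubic termination costs about $n^2/6$ evaluations, and function values save a fraction of order $1/n$. For well-conditioned polynomials of fixed degree $d$ and all $\varepsilon\le1/100$, we then show that the deterministic complexity has order

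$$\Phi=\min\Big\{L,\ \frac{n\log L}{\log n},\ n^{d-1}\Big\},\qquad L=\log(1/\varepsilon), \tag{2}$$

with or without function values (Theorem 5.4). The first two terms are attained by gradient methods that make no use of the polynomial form. That form is therefore worth at most a constant factor until interpolation becomes affordable.

Section 2 sets up the model. Section 3 proves the main tool, which says that the polynomials a method has not yet observed are, in a quantitative sense, closed under differentiation along the directions in which $x^*$ is still uncertain. Finite termination is treated in Section 4 and formula (2) in Section 5. Section 6 gives numerical values.

We assume $n,d\ge2$. We write $\|\cdot\|$ for Euclidean and operator norms, and $|\cdot|$ for the Frobenius norm of a tensor or a tuple of tensors. The space of symmetric $k$-tensors on $\mathbb R^n$ is $S^k$, and $Th\in S^{k-1}$ is the contraction of $T\in S^k$ with a vector $h$.

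## 2. Deriving a linear model of the information

Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$ on $\mathbb R^n$. We consider classes $\mathcal U\subset\mathcal P_d$ satisfying the following assumption.

(A1) *The class $\mathcal U$ has nonempty interior and is closed under addition of constants. Each $f\in\mathcal U$ has a designated strong local minimizer $x^*(f)$, which depends continuously on $f$.*

One example, for even $d$, is the class of strongly convex polynomials; it contains a neighbourhood of $\|x\|^2+\|x\|^d$. Another is the *well-conditioned class*

$$\mathcal F=\{f\in\mathcal P_d:\ \|g(0)\|\le\tfrac14,\ \ \|G(x)-I\|\le\tfrac12\text{ for }\|x\|\le1\}.$$

For $f\in\mathcal F$, the map $x\mapsto x-g(x)$ sends the unit ball into itself and has Lipschitz constant at most $1/2$. Its fixed point is $x^*(f)$, and $\|x^*\|\le1/2$.

A *method* chooses points $x_1,\dots,x_N\in\mathbb R^n$ in turn, receives $f(x_j)$ and $g(x_j)$, and returns a point $\hat x$. A *gradient method* receives only $g(x_j)$. Each choice is an arbitrary Borel function of the earlier answers and, for a randomized method, of a random seed. The method *attains accuracy $\varepsilon$* on $\mathcal U$ if, for every $f\in\mathcal U$, we have $\|\hat x-x^*\|\le\varepsilon$ with probability at least $1/2$.

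We use the following form of the Alexander–Hirschowitz theorem (see [1] and [4, Theorem 1.1]), which also holds for $n=1$.

**Theorem 2.1.** *Consider finite sets of points on which no nonzero form of degree $d$ in $n+1$ variables has identically vanishing gradient. The least size of such a set is*

$$\nu(n,d)=\Big\lceil\frac1{n+1}\binom{n+d}{d}\Big\rceil, \tag{3}$$

*except that $\nu(n,2)=n+1$ and that $1$ must be added to (3) when $(n,d)=(2,4),(3,4),(4,3)$ or $(4,4)$. A general set of this size has the property.*

The property is a rank condition, so the points can be taken real. By homogenization and Euler's identity, $\nu=\nu(n,d)$ is the least number of points of $\mathbb R^n$ at which values and gradients determine every member of $\mathcal P_d$.

Let $P$ be $\mathcal P_d$ modulo constants, represented by the polynomials vanishing at $0$, and put

$$m=\dim P=\binom{n+d}d-1 .$$

Note that $m\ge nd$ and $m\ge n^d/d!$. Let $\nu_g$ be the least number of points at which gradients determine every member of $P$.

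**Proposition 2.2.** *We have*

$$\frac mn\le\nu_g\le1+\sum_{k=2}^d\nu(n-1,k)\le\frac mn+\frac n2+2d. \tag{4}$$

**Proof.** The first inequality is a dimension count. The last follows from Theorem 2.1 and $m=\sum_{k=1}^d\dim S^k$.

For the middle inequality we use induction on the degree, starting with one point in degree one. Let the set $X$ work in degree $d-1$. Let $Y$ be a set of $\nu(n-1,d)$ points at which gradients determine the forms of degree $d$ in $n$ variables. As $t\to\infty$, the linear map

$$p\mapsto\big((\nabla p(x))_{x\in X},\ (t^{1-d}\nabla p(ty))_{y\in Y}\big)$$

converges to an injective map on $P$. Hence $X\cup tY$ works for large $t$. □

Also $\nu\le\nu_g\le m$, since a suitable new gradient evaluation always reduces a nonzero kernel in $P$.

The lower bounds use a random polynomial. For $p\in P$ put

$$J_k(x)p=(\nabla p(x),\dots,\nabla^kp(x)),\qquad |p|_x=|J_d(x)p|.$$

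We give $P$ the Euclidean norm $|\cdot|_0$. The directional derivative $\partial_x$ has norm at most $\|x\|$ on $P$, and translation by $x$ is $\exp(\partial_x)$. Hence, for real or complex $p$ and $x$,

$$e^{-1}|p|_0\le|p|_x\le e|p|_0\qquad(\|x\|\le1). \tag{5}$$

Define

$$f_p(x)=\tfrac12\|x\|^2+\sigma p(x),\qquad\sigma=\frac1{240\sqrt m},\qquad \Omega=\{p\in P:|p|_0<10\sqrt m\}.$$

Suppose that $p$ has complex coefficients and $|p|_0<20\sqrt m$. By (5), $\sigma\nabla p$ and $\sigma\nabla^2p$ have norm less than $1/4$ on the complex unit ball. The equation $x+\sigma\nabla p(x)=0$ therefore has a unique solution $x^*(p)$ in that ball. By the implicit function theorem this solution is holomorphic in $p$, and

$$\frac{\mathrm d}{\mathrm dt}x^*(p+tu)\Big|_{t=0}=-\sigma G^{-1}\nabla u(x^*),\qquad G=I+\sigma\nabla^2p(x^*). \tag{6}$$

For $p\in\Omega$ we have $f_p\in\mathcal F$ and $x^*(p)=x^*(f_p)$. From now on $p$ is a standard Gaussian vector in $P$. Markov's inequality gives $\Pr(\Omega)\ge0.99$.

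We allow a method to take arbitrary linear measurements, as in [18]. A *linear method* has $N\le m$ rounds and starts with $K_0=P$. In round $j$ it chooses a subspace $K_j\subset K_{j-1}$, as a Borel function of its seed and the earlier answers, and receives the orthogonal projection of $p$ onto $K_j^\perp$. It then returns $\hat x$ after round $N$. We call $K_j$ the space of *unobserved polynomials*. Orthogonal components of a standard Gaussian vector are independent, so induction on $j$ gives the following standard fact.

(G) *Given the seed and the first $j$ answers, the projection of $p$ onto $K_j$ is standard Gaussian in $K_j$.*

**Lemma 2.3.** *Let $O\subset\Omega$ be open and nonempty. Suppose that a method with $N\le m$ evaluations attains accuracy $\varepsilon$ on $\{f_p+c:p\in O,\ c\in\mathbb R\}$. Then there is a linear method with subspaces of the form*

$$K_j=\{q\in P:\nabla q(x_i)=0,\ q(x_i)=q(x_1)\text{ for }i\le j\} \tag{7}$$

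*such that $\Pr(p\in O,\ \|\hat x-x^*\|\le\varepsilon)\ge\Pr(O)/3$. For a gradient method, the conditions $q(x_i)=q(x_1)$ are omitted.*

**Proof.** The projection of $p$ onto $K_j^\perp$ determines $\nabla f_p(x_i)$ and $f_p(x_i)-f_p(x_1)$ for $i\le j$. A linear method can therefore run the given method on $f_p-f_p(x_1)+c$, where $c$ is uniform on $[-R,R]$.

Fix $p$ and the original seed, which fixes $x_1$. The total variation distance between the laws of $c$ and $c-f_p(x_1)$ tends to zero as $R\to\infty$. By dominated convergence, the probability in the lemma differs by $o(1)$ from the corresponding probability for a run on $f_p+c$. The latter is at least $\Pr(O)/2$. For a gradient method no shift is needed. □

## 3. Properties of the unobserved polynomials

The subspace $K_j$ is chosen while $p$ can still move along $K_{j-1}$. We show that the Taylor coefficients at $x^*$ of the members of $K_j$ are unlikely to vary rapidly under this motion.

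The first lemma bounds a logarithmic derivative by a valency, a classical idea in Bernstein-type inequalities (see [15]). It uses two standard results.

- *Bézout's inequality* [10]: a square polynomial system has at most as many isolated complex solutions as the product of its degrees.
- *Bloch's theorem* [8, Chapter XII]: if $F$ is holomorphic near the closed disc of radius $\rho$ about $t$, the image of that disc contains an open disc of radius $\rho|F'(t)|/72$.

Put $\beta=md^{n+1}$.

**Lemma 3.1.** *Let $\varphi$ be a polynomial of degree at most $dm$ on $\mathbb C^n$. Let $p_0,u\in P$ with $|u|_0=1$, and put $\psi(t)=\varphi(x^*(p_0+tu))$. If $t$ is standard normal and $0<\rho\le1$, then*

$$\Pr\Big(p_0+tu\in\Omega,\ \ |\psi'(t)|>\frac{72\pi\beta}\rho|\psi(t)|\Big)\le\beta\rho .$$

**Proof.** The function $\psi$ is holomorphic on the disc $\Delta=\{t\in\mathbb C:|p_0+tu|_0<20\sqrt m\}$. We may assume that $\Delta$ is nonempty and $\psi$ is not constant. By the implicit function theorem, each solution of $\psi(t)=c$ in $\Delta$ gives an isolated solution $(x,t)$ of

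$$x+\sigma\nabla p_0(x)+\sigma t\nabla u(x)=0,\qquad\varphi(x)=c.$$

Thus $\psi$ takes each value at most $d^n\cdot dm=\beta$ times. In particular, $t$ lies within distance $\rho$ of a zero of $\psi$ with probability at most $2\beta\rho/\sqrt{2\pi}\le\beta\rho$.

For any other real $t$ with $p_0+tu\in\Omega$, a branch of $\log\psi$ is holomorphic near the closed disc of radius $\rho$ about $t$. Its image contains a disc of radius $\rho|\psi'(t)/\psi(t)|/72$. If this radius exceeded $\pi\beta$, the image would contain $\beta+1$ points congruent modulo $2\pi i$. Then $\psi$ would take one value $\beta+1$ times, which is impossible. □

**Lemma 3.2.** *Let $M(t)$ be a smooth real matrix function with at most $m$ rows and $m$ columns. Suppose that each of its minors $\mu$ satisfies $|\mu'(0)|\le\Lambda|\mu(0)|$. Then*

$$M'(0)=XM(0)+M(0)Y,\qquad\|X\|,\|Y\|\le2m\Lambda_1,\qquad\Lambda_1=2^{m/2}\Lambda .$$

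**Proof.** Let $M_k$ be the matrix of $k\times k$ minors of $M$. Then $|M_k'(0)|\le\Lambda|M_k(0)|$. By the Cauchy–Binet formula, this inequality is preserved when $M$ is multiplied on either side by a constant orthogonal matrix. We may therefore assume that $M(0)$ is diagonal, with entries $s_1\ge\dots\ge s_r>0$ and $s_i=0$ for $i>r$. Every $k\times k$ minor then has derivative at most $\Lambda_1s_1\cdots s_k$ in modulus at $0$.

Fix an entry $(a,b)$ and put $k=\min\{a,b,r+1\}$. The minor with rows $1,\dots,k-1,a$ and columns $1,\dots,k-1,b$ equals $\mu(t)M_{ab}(t)+O(t^2)$, where $\mu$ is the leading principal minor of order $k-1$. We differentiate, use $|M_{ab}(0)|\le s_k$, and divide by $s_1\cdots s_{k-1}$. This gives

$$|M_{ab}'(0)|\le2\Lambda_1s_k=2\Lambda_1s_{\min\{a,b\}}.$$

Put $X_{ab}=M'_{ab}(0)/s_b$ when $b\le a$ and $b\le r$. Put $Y_{ab}=M'_{ab}(0)/s_a$ when $a<b$ and $a\le r$. Set all other entries to zero. These matrices have the required properties. □

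When $p\in\Omega$, we identify each $q\in P$ with its derivatives at $x^*=x^*(p)$:

$$q=(q^{(1)},\dots,q^{(d)})\in\mathcal T=S^1\oplus\dots\oplus S^d,\qquad q^{(k)}=\nabla^kq(x^*).$$

In these coordinates $|q|=|q|_{x^*}$, $J_kq=(q^{(1)},\dots,q^{(k)})$ and $\partial_hq=(q^{(2)}h,\dots,q^{(d)}h,0)$. We put $J_0q=0$.

Call a chain of subspaces $\mathcal T=K_0\supset\dots\supset K_N$ *$\Gamma$-regular* if there is a symmetric matrix $G$, with $\|G-I\|\le1/2$, that has the following property. For all $1\le j\le N$, $1\le k<d$, $u\in K_{j-1}$ and $q\in K_j$, there is $\tilde q\in K_j$ such that

$$|\tilde q|\le\Gamma|u||q|,\qquad|J_k(\partial_hq-\tilde q)|\le\Gamma|u||J_kq|,\qquad\text{where }h=G^{-1}u^{(1)}. \tag{8}$$

**Proposition 3.3.** *There is an absolute constant $C>0$ with the following property. Let $0<\eta<1$ and $\Gamma=e^{Cm}/\eta$. For every linear method, outside an event of probability at most $\eta$, the condition $p\in\Omega$ implies that the chain $(K_j)$ is $\Gamma$-regular and that*

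$$\|u^{(1)}\|\le\Gamma|u|\,\|\hat x-x^*\|\qquad\text{for all }u\in K_N. \tag{9}$$

**Proof.** Choose a $|\cdot|_0$-orthonormal basis of each $K_j$, as a Borel function of $K_j$. Let $M_{jk}(x)$ be the matrix of $J_k(x)$ on $K_j$, using this basis and a fixed orthonormal basis of the target. It has at most $4^m$ minors, each a polynomial in $x$ of degree at most $dm$.

We apply Lemma 3.1 to the following pairs $(\varphi,u)$:

(i) $\varphi$ is a minor of $M_{jk}$ and $u$ is a basis vector of $K_{j-1}$;

(ii) $\varphi(x)$ is a coordinate of $x-\hat x$ and $u$ is a basis vector of $K_N$.

In case (i) we condition on the seed and the first $j-1$ answers. In case (ii) we condition on the seed and all the answers. This fixes $\varphi$ and $u$. By (G), $t=\langle p,u\rangle$ is then standard normal and independent of $p_0=p-tu$, so the lemma applies.

There are at most $Q=2m^34^m$ pairs. Take $\rho=\eta/(\beta Q)$ and $\Lambda=72\pi\beta/\rho$. Outside an event of probability at most $\eta$, if $p\in\Omega$, every pair satisfies

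$$\Big|\frac{\mathrm d}{\mathrm ds}\varphi(x^*(p+su))\Big|_{s=0}\Big|\le\Lambda|\varphi(x^*(p))|.$$

Let $G$ be as in (6). For a basis vector $u$ of $K_{j-1}$, apply Lemma 3.2 to $M_{jk}(x^*(p+su))$. By (6), with $h=G^{-1}u^{(1)}$,

$$-\sigma J_k\partial_hq=XJ_kq+J_kYq\qquad(q\in K_j),$$

where $Y$ maps $K_j$ into itself. Put $\tilde q=-Yq/\sigma$. Then

$$|\tilde q|_0\le(2m\Lambda_1/\sigma)|q|_0,\qquad|J_k(\partial_hq-\tilde q)|\le(2m\Lambda_1/\sigma)|J_kq|.$$

For a basis vector $u$ of $K_N$, case (ii) gives $\sigma\|G^{-1}u^{(1)}\|\le\Lambda\|\hat x-x^*\|$.

Linear combinations extend these bounds to all $u$, with an additional factor $\sqrt m\,|u|_0$. By (5), both (8) and (9) hold with the constant $2e^3m^{3/2}\Lambda_1/\sigma$. Since $d^n\le e^m$, this constant is at most $e^{Cm}/\eta$. □

For any chain, define the possibly degenerate ellipsoids

$$E_j^k=\{q^{(k)}:\ q\in K_j,\ |q|\le1,\ J_{k-1}q=0\}\subset S^k .$$

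They decrease as $j$ increases. Applying (8) to a $q$ with $J_kq=0$ shows that, in a $\Gamma$-regular chain,

$$T\in E_j^{k+1},\quad h\in G^{-1}E_{j-1}^1\quad\Longrightarrow\quad Th\in\Gamma E_j^k. \tag{10}$$

## 4. Finite termination property

**Lemma 4.1.** *For each $\Gamma$ there is $a=a(n,d,\Gamma)>0$ with the following property. In every $\Gamma$-regular chain with $N\le m$ and $K_N\ne\{0\}$, some $u\in K_N$ has $|u|=1$ and $\|u^{(1)}\|\ge a$.*

**Proof.** Let $V_j^k$ be the span of $E_j^k$. We first prove by induction on $j$ that

$$V_j^{k+1}h\subset V_j^k\qquad\text{for all }h\in\mathbb R^n,\ 1\le k<d. \tag{11}$$

This is clear for $j=0$. Assume it for $j-1$, put $A=V_{j-1}^1$, and let $T\in V_j^{k+1}$.

Since $T\in V_{j-1}^{k+1}$, the induction hypothesis gives $Th_1\cdots h_k\in A$ for all vectors $h_1,\dots,h_k$. As $T$ is symmetric, it follows that $Th=0$ for $h\in A^\perp$. For $h\in G^{-1}A$, (10) gives $Th\in V_j^k$.

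A vector $h$ in both $A^\perp$ and $G^{-1}A$ satisfies $h^{\mathrm T}Gh=0$, so it is zero. Hence $\mathbb R^n=A^\perp\oplus G^{-1}A$, and (11) follows.

If $K_N\ne\{0\}$, the first nonzero component of a nonzero member shows that some $V_N^k$ is nonzero. Repeated contraction and (11) give $V_N^1\ne\{0\}$. Thus $\|J_1\Pi_N\|>0$, where $\Pi_j$ denotes the orthogonal projector of $\mathcal T$ onto $K_j$.

For fixed $N$, the tuples $(G,\Pi_1,\dots,\Pi_N)$ that come from $\Gamma$-regular chains with $\Pi_N\ne0$ form a compact set. To see that (8) passes to a limit, project the given $u$ and $q$ onto the approximating subspaces and take a convergent subsequence of the resulting bounded vectors $\tilde q$. The positive continuous function $\|J_1\Pi_N\|$ is therefore bounded away from zero on this set. There are only finitely many values of $N$. □

The symmetry of $T$ used here is what distinguishes minimization from general systems of equations, where Brown's method avoids identification.

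**Theorem 4.2.** *For each $0<\eta<1$ there is $\varepsilon_1=\varepsilon_1(n,d,\eta)>0$ such that every linear method satisfies*

$$\Pr\big(p\in\Omega,\ K_N\ne\{0\},\ \|\hat x-x^*\|\le\varepsilon_1\big)\le\eta .$$

*In particular, with probability one, if $p\in\Omega$ and $\hat x=x^*$, then the measurements have determined $p$.*

**Proof.** Take $\Gamma$ from Proposition 3.3 and $a$ from Lemma 4.1. Outside the exceptional event, the conditions $p\in\Omega$ and $K_N\neq\{0\}$ imply $\|\hat x-x^*\|\ge a/\Gamma$ by (9). Take $\varepsilon_1=a/(2\Gamma)$. The last assertion follows on letting $\eta\to0$. □

We can now state the first main result.

**Theorem 4.3.** *Suppose that assumption* (A1) *holds. Then there is $\varepsilon_0>0$, depending on $\mathcal U$, such that for $0\le\varepsilon\le\varepsilon_0$ the least number of evaluations with which a method can attain accuracy $\varepsilon$ on $\mathcal U$ is exactly $\nu(n,d)$. For gradient methods it is exactly $\nu_g$. Both statements hold for deterministic and for randomized methods.*

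**Proof.** With the stated numbers of evaluations, interpolation determines $f$ up to a constant. This determines $x^*$, because $x^*(f+c)$ is continuous in $c$ and strong local minimizers are isolated.

For the lower bound, take $f_0$ in the interior of $\mathcal U$. Let $x_0=x^*(f_0)$ and $G_0=\nabla^2f_0(x_0)$. Replace every $f$ by

$$r^{-2}f(x_0+rG_0^{-1/2}x),\qquad r>0.$$

This is a linear automorphism of $\mathcal P_d$. It preserves evaluation counts and changes errors by at most a fixed factor. It sends $f_0$ to $f_{p_0}$ plus a constant, with $|p_0|_0=O(r)$.

Fix $r$ so small that $p_0\in\Omega$. By (A1), $p_0$ has an open neighbourhood $O\subset\Omega$ such that every $f_p+c$ with $p\in O$ belongs to the transformed class and has designated minimizer $x^*(p)$.

Suppose that a method attains accuracy $\varepsilon$ on the transformed class with $N<\nu$ evaluations, or that a gradient method does so with $N<\nu_g$. The linear method of Lemma 2.3 then always has $K_N\ne\{0\}$. Theorem 4.2 with $\eta=\Pr(O)/4$ forces $\varepsilon>\varepsilon_1$. □

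Theorem 4.2 also covers exact line searches. Consider a quasi-Newton method that uses function values only through their differences, as (1) does. The first gradient consists of $n$ linear measurements. Each iteration needs at most $d$ more to determine $f$ on the search line up to a constant, and $n$ more for the new gradient. Whatever the update and the vector parameter, termination in fewer than $(m-n)/(n+d)$ iterations therefore occurs only for a null set of $p\in\Omega$. For cubics this bound is $(1+o(1))n^2/6$.

## 5. Complexity at a prescribed accuracy

We now use (10) quantitatively. Call a set $E\subset S^k$ *$(r,\ell)$-thick* if it contains the ball of radius $r$ about the origin in some subspace of codimension at most $\ell$.

**Lemma 5.1.** *Let $V\subset S^{k+1}$ be a subspace of codimension at most $\ell$, and let $e_1,\dots,e_a\in\mathbb R^n$ be orthonormal, with $a\ge n/2$. There is a subspace of $S^k$, of codimension at most $4(k+1)\ell/n$, in which every $W$ can be written as*

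$$W=\sum_{i=1}^aT_ie_i,\qquad T_i\in V,\qquad\sum_{i=1}^a|T_i|\le\sqrt{2(k+1)}\,|W| .$$

**Proof.** Let $D_iT=Te_i$, so that $\sum_iD_i^*D_i\preceq I$. The tensor $D_i^*W$ is the symmetrization of $e_i\otimes W$. Therefore

$$|D_i^*W|^2=\frac{|W|^2+k|We_i|^2}{k+1}\ge\frac{|W|^2}{k+1}.$$

Let $\Pi$ be the orthogonal projector onto $V^\perp$, and put

$$Z=\sum_iD_i\Pi D_i^*,\qquad R=\sum_iD_i(I-\Pi)D_i^*,\qquad\lambda=\frac a{2(k+1)} .$$

Then $Z\succeq0$, $\operatorname{tr}Z\le\ell$ and $R\succeq2\lambda I-Z$. At most $\ell/\lambda$ eigenvalues of $Z$ exceed $\lambda$. By the min–max principle, at most $\ell/\lambda\le4(k+1)\ell/n$ eigenvalues of $R$ are below $\lambda$.

For $W$ in the span of the remaining eigenvectors of $R$, put $T_i=(I-\Pi)D_i^*R^{-1}W$, with the inverse taken on that span. Then $\sum_iT_ie_i=W$ and

$$\sum_i|T_i|^2=\langle W,R^{-1}W\rangle\le|W|^2/\lambda .$$

The Cauchy–Schwarz inequality completes the proof. □

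**Theorem 5.2.** *Suppose that a linear method always has $\dim K_{j-1}-\dim K_j\le b$, where $b\ge1$, and that $Nb\le n^d/(4^dd!)$. Put $\tau=1+\lfloor n^2/(32b)\rfloor$. Then, for an absolute constant $C_1$,*

$$\Pr\Big(p\in\Omega,\ \ \|\hat x-x^*\|<\exp\big(-C_1m(d\tau)^{\lceil N/\tau\rceil}\big)\Big)\le\frac14 .$$

**Proof.** Apply Proposition 3.3 with $\eta=1/4$, and assume that its conclusions hold. Let $r_j$ be the largest $r$ for which $E_j^1$ is $(r,n/2)$-thick. Then $1=r_0\ge r_1\ge\cdots$. Put $\Gamma_1=3\sqrt d\,\Gamma$.

The set $G^{-1}E_{j-1}^1$ is $(2r_{j-1}/3,n/2)$-thick. Lemma 5.1, relation (10) and the convexity of $E_j^k$ give

$$E_j^{k+1}\text{ is }(r,\ell)\text{-thick}\ \Longrightarrow\ E_j^k\text{ is }\Big(\frac{r\,r_{j-1}}{\Gamma_1},\frac{4(k+1)\ell}n\Big)\text{-thick}. \tag{12}$$

Fix $1\le i\le N$. The set $E_i^d$ is the unit ball of $K_i\cap S^d$, so it is $(1,Nb)$-thick. Apply (12) for $k=d-1,\dots,2$. Since

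$$Nb\cdot\frac{4^{d-2}d!}{2n^{d-2}}\le\frac{n^2}{32},$$

the set $E_i^2$ is $(\rho_i,n^2/32)$-thick, where $\rho_i=(r_{i-1}/\Gamma_1)^{d-2}$.

Most of this uncertainty in the Hessian survives the next $\tau-1$ rounds. Lift each $W$ in the subspace just obtained to the least-norm $q\in K_i$ with $q^{(1)}=0$ and $q^{(2)}=W$. The lift is linear and has norm at most $1/\rho_i$. For $i\le j\le\min\{i+\tau-1,N\}$, requiring the lift to lie in $K_j$ imposes at most $(j-i)b\le n^2/32$ linear conditions on $W$. Hence $E_j^2$ is $(\rho_i,n^2/16)$-thick.

Now (12) with $k=1$ gives

$$r_j\ge\Big(\frac{r_{i-1}}{\Gamma_1}\Big)^{d-2}\frac{r_{j-1}}{\Gamma_1},\qquad i\le j\le\min\{i+\tau-1,N\}.$$

By induction, all the radii used above are positive. Put $s_j=\log(\Gamma_1/r_j)$, so that $s_j\ge\log\Gamma_1$. For the same range of $j$,

$$s_j\le s_{j-1}+(d-1)s_{i-1},\qquad\text{and hence}\qquad s_j\le d\tau\,s_{i-1}.$$

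Taking $i=1,\tau+1,2\tau+1,\dots$ gives $s_N\le(d\tau)^{\lceil N/\tau\rceil}\log\Gamma_1$. Finally, (9) yields $\|\hat x-x^*\|\ge r_N/\Gamma\ge e^{-s_N}$, and $\log\Gamma_1\le C_1m$. □

The next lemma collects two classical arguments, with proofs adapted to $\mathcal F$. Part (a) follows [13], and part (b) uses the method of [6,17]. Recall that $L=\log(1/\varepsilon)$.

**Lemma 5.3.** *Let $0<\varepsilon\le1/100$.*

(a) *A deterministic method that attains accuracy $\varepsilon$ on $\mathcal F$ uses at least $\frac12\min\{L,n-1\}$ evaluations.*

(b) *If $L\ge n$, a deterministic gradient method attains accuracy $\varepsilon$ on $\mathcal F$ with $O_d(n\log L/\log n)$ evaluations.*

**Proof.** (a) We may assume $n\ge2N+2$. Put $x_{N+1}=\hat x$. When $x_j$ is produced, choose a unit vector $v_j$ orthogonal to $x_1,\dots,x_j$ and $v_1,\dots,v_{j-1}$. Answer according to

$$f(x)=\tfrac12\|x\|^2-\tfrac14v_1^{\mathrm T}x-\tfrac14\sum_{i=1}^N(v_i^{\mathrm T}x)(v_{i+1}^{\mathrm T}x).$$

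This is consistent, because the answer at $x_j$ depends only on $v_1,\dots,v_j$. We have $f\in\mathcal F$, and the Neumann series for the inverse Hessian gives $v_{N+1}^{\mathrm T}x^*\ge4^{-N-1}$. Since $v_{N+1}^{\mathrm T}\hat x=0$, we obtain $N\ge L/\log4-1\ge L/2$.

(b) On the unit ball, $G$ has a Lipschitz constant $\kappa\ge1$ that depends only on $d$. To see this, restrict $v^{\mathrm T}(G(x)-I)v$, with $\|v\|=1$, to a plane through the origin, and use the equivalence of norms on bivariate polynomials of degree at most $d-2$. Starting at $0$, the iteration $x\mapsto x-g(x)$ reaches an error of at most $(12\kappa)^{-2}$ in $O_d(1)$ steps.

Suppose that $\|x-x^*\|\le\delta\le(12\kappa)^{-2}$, with $\delta$ known. Form a matrix $B$ from forward differences of $g$ at $x$, with step $\delta/\sqrt n$. Then $\|B-G(x)\|\le\kappa\delta/2$ and $\|B^{-1}\|\le4$.

If $\|z-x^*\|\le\delta$, then $g(z)=\bar G(z-x^*)$ for an averaged Hessian $\bar G$ with $\|\bar G-B\|\le3\kappa\delta$. The step $z\mapsto z-B^{-1}g(z)$ thus multiplies the error by at most $12\kappa\delta\le\sqrt\delta$. After $2n$ such steps from $x$, the error is at most $\delta^{n+1}$. This stage uses at most $3n+1$ gradients, and $\lceil\log L/\log n\rceil$ stages suffice. □

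Let $N(\varepsilon)$ and $N_g(\varepsilon)$ be the least numbers of evaluations with which deterministic methods and deterministic gradient methods, respectively, attain accuracy $\varepsilon$ on $\mathcal F$. The second main result is as follows.

**Theorem 5.4.** *For each $d\ge2$ there are constants $c_d,C_d>0$ such that, for all $n\ge2$ and $0<\varepsilon\le1/100$,*

$$c_d\Phi\le N(\varepsilon)\le N_g(\varepsilon)\le C_d\Phi,$$

*where $\Phi$ is given by* (2). *If $L\ge n^{d+2}$, the lower bound also holds for randomized methods.*

**Proof.** The iteration $x\mapsto x-g(x)$ uses $O(L)$ gradients, and interpolation uses $O_d(n^{d-1})$ by (4). If $L\ge n$, Lemma 5.3(b) supplies the remaining upper bound. If $L<n$, then $L\le n\log L/\log n$ because $L>e$, so that bound is not needed.

If $L<n^{d+2}$, then $\Phi\le\min\{L,(d+2)n\}$, and the lower bound follows from Lemma 5.3(a).

Now let $L\ge n^{d+2}$, and suppose that a randomized method attains accuracy $\varepsilon$ with $N$ evaluations. The three functions $\frac12\|x-z\|^2$ with $z=0,\pm e_1/4$ show that $N\ge1$. Since $\Phi\le n^{d-1}$, we may assume that $n$ is large in terms of $d$.

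If $N(n+1)>n^d/(4^dd!)$, then $N\ge c_dn^{d-1}$. Otherwise apply Lemma 2.3 with $O=\Omega$ and Theorem 5.2 with $b=n+1$. Here $n/48\le\tau\le n$ and $\Pr(\Omega)/3>1/4$, so

$$L\le C_1m(dn)^{1+48N/n}.$$

For large $n$ we have $C_1mdn\le n^{d+3/2}\le L^{1-1/(2d+4)}$. Therefore

$$N\ge\frac{n\log L}{48(2d+4)\log(dn)},$$

which proves the lower bound. □

## 6. Numerical values

Table 1 lists the counts in Theorem 4.3. They are computed from Theorem 2.1 and the first two inequalities in (4), and no experiments are involved. For quadratics, $\nu=\nu_g=n+1$.

**Table 1.** Evaluations needed for termination, with function values ($\nu$) and without them ($\nu_g$)

| $n$ | Quadratic | Cubic, $\nu$ | Cubic, $\nu_g$ | Quartic, $\nu$ | Quartic, $\nu_g$ |
|---|---|---|---|---|---|
| 2 | 3 | 4 | 5 | 6 | 7–8 |
| 4 | 5 | 8 | 9–10 | 15 | 18–20 |
| 10 | 11 | 26 | 29–33 | 91 | 100–105 |
| 100 | 101 | 1751 | 1769–1818 | 45526 | 45982–46031 |

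By (3) and (4), as $n\to\infty$ the ratio $\nu_g/\nu$ is $1+\Theta(1/n)$ for cubics, and $1+1/n+O_d(n^{-2})$ for each fixed $d\ge4$. At sufficiently high accuracy, function values thus give no saving on quadratics and, for large $n$, a strict but small saving in every higher degree. On $\mathcal F$, Theorem 5.4 limits their benefit to deterministic methods to a factor depending only on $d$, for every $\varepsilon\le1/100$.

We have not determined the constants in Theorem 5.4 sharply or given a closed formula for $\nu_g$. The threshold $\varepsilon_0$ in Theorem 4.3 comes from compactness and is not explicit. Theorem 5.4 does locate the transition in order of magnitude: for fixed $d\ge3$, the cost on $\mathcal F$ reaches order $n^{d-1}$ when $\log\log(1/\varepsilon)$ reaches order $n^{d-2}\log n$.
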